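\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\eps}{\epsilon}
\newcommand{\out}{\pi_{\mathrm{out}}}

\title{Rectified Robust Value Iteration for Constrained Reinforcement Learning without Residual Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robust constrained reinforcement learning (RL) asks for a policy that maximizes a worst-case return subject to $I$ worst-case constraints. The algorithm of \citet{ma} reaches error $\eps+O(c)$ from $O(\eps^{-4})$ samples, where $c$ is the diameter of the uncertainty set. We remove the residual $O(c)$. For every rectangular uncertainty set, our algorithm returns a finite-memory policy that is $\eps$-optimal among all history-dependent policies after $O(\log(1/\eps))$ iterations. It needs no exploration or Slater condition, and it runs in polynomial time for fixed $I$. With a generative model it uses $\widetilde O(\eps^{-2})$ samples for the standard uncertainty sets. We also show that memory is necessary: for stationary policies, beating a residual of order $c$ is NP-hard even with one constraint. Our memory size $O(\eps^{-I/2})$ is optimal in $\eps$. Under the Exponential Time Hypothesis, the exponent in our running time is optimal up to a constant factor.
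\end{abstract}

\section{Introduction}
A policy that respects a safety budget in a simulator may exceed it when the dynamics change. Robust constrained RL guards against this by evaluating the objective and each constraint under its own worst transition model. These models differ from one another and depend on the policy, so the usual linear program for constrained Markov decision processes (MDPs) does not apply.

\citet{ma} showed that the problem can have a non-zero duality gap, and proposed a primal method, Rectified Robust Policy Optimization (RRPO). Under a worst-case exploration assumption, their main theorem bounds the suboptimality and the constraint violation after $T$ iterations by
\[
O(1/\sqrt T)+O(c),
\]
where $c$ is the total variation diameter of the uncertainty set. The second term does not shrink with more computation or data. As those authors observe, planning in the nominal model also incurs an error of this order. This raises a first question.
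\begin{center}\begin{minipage}{0.86\linewidth}\textit{\textbf{Q1:} Can an efficient algorithm that returns a stationary policy avoid the $O(c)$ term?}\end{minipage}\end{center}
We show that it cannot unless $\mathrm P=\mathrm{NP}$. In our hard instances, however, one bit of memory makes the problem trivial. This suggests a second question.
\begin{center}\begin{minipage}{0.86\linewidth}\textit{\textbf{Q2:} Can we efficiently find a policy with small memory and arbitrarily small error?}\end{minipage}\end{center}
We answer it with Rectified Robust Value Iteration (RRVI). Let $\gamma$ be the discount factor and $H=1/(1-\gamma)$. Our contributions are as follows.
\begin{enumerate}
\item \textbf{Hardness for Stationary Policies:} For $\gamma\ge1/2$, the smallest error that a stationary policy can be guaranteed in polynomial time is $\Theta(\min\{cH^2,H\})$, even when $I=1$, unless $\mathrm P=\mathrm{NP}$ (Theorem~\ref{thm:hard}).
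\item \textbf{Convergence without Residual Error:} RRVI is $\eps$-optimal for every $c$ after $O(H\log(H/\eps))$ iterations. For fixed $I$ it is a fully polynomial approximation scheme (Theorem~\ref{thm:main}). For arbitrary $I$, a look-ahead method lowers the residual to $\gamma^kcH^2$ in polynomial time for each fixed $k$ (Theorem~\ref{thm:many}).
\item \textbf{Sample Complexity:} RRVI needs $O(\eps^{-2})$ samples for the $p$-norm sets considered by \citet{ma}. For total variation and $\chi^2$ balls it needs $\widetilde O(I|\cS||\cA|H^5\eps^{-2})$ samples, which is linear in the number of state-action pairs (Theorem~\ref{thm:samples}).
\item \textbf{Matching Lower Bounds:} The dependence of the memory size on $\eps$ is optimal. Under the Exponential Time Hypothesis (ETH), so is the order of the exponent in both running times (Theorem~\ref{thm:lower}).
\end{enumerate}

\subsection{Related Work}
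\paragraph{Robust Constrained RL}
\citet{kit25} claimed convergence without a residual for stationary policies, but an erratum has withdrawn that result. \citet{kit26} then proved NP-hardness under $(s,a)$-rectangularity. Their statement does not bound the number of constraints or track the diameter, and Theorem~\ref{thm:hard} does both. \citet{gpgw} give an $O(\eps^{-2})$ iteration bound under extra assumptions, including that one policy minimizes their surrogate objective from every state. \citet{zhang} work with mixtures of policies, and \citet{ghosh} obtains $\widetilde O(\eps^{-2})$ samples given a policy optimization oracle.

The closest positive result is due to \citet{gg}. They show that Markov policies can be suboptimal, add the remaining budget to the state, and use $\widetilde O(|\cS||\cA|H^5\eps^{-2})$ samples in episodes of length $H$. Their benchmark is the best policy that meets the constraint on \emph{every trajectory}. They set aside the true optimum as computationally difficult to track. To our knowledge, RRVI is the first polynomial-time algorithm that approaches the true optimum for general rectangular sets, even for $I=1$.

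\paragraph{Dynamic Programming over Sets of Values}
Iterating on sets of achievable value vectors, and remembering a promised vector, goes back to \citet{aps}. The idea has been used for multi-objective stochastic games \citep{chen}, repeated games with vector losses \citep{kamble}, and non-robust constrained problems \citep{mcmahan,gan}. For multi-objective interval MDPs, \citet{hahn} prove PSPACE-hardness and give an exponential-time procedure. RRVI belongs to this family. It compresses each set by adapting the nearest-point approximation of convex bodies \citep{dudley,bi}. Our additions are a convex update that handles a separate adversary for each reward, its computational and statistical analysis, and the lower bounds.

\section{Preliminaries and Problem Formulation}
Inequalities between vectors hold coordinatewise. A scalar added to a vector is added to each coordinate.

\subsection{Robust MDPs}
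Let $\cS$ and $\cA$ be finite sets of states and actions, $\mu$ the initial distribution, and $\gamma\in(0,1)$. The reward vector is $r=(r_0,\dots,r_I):\cS\times\cA\to[0,1]^{I+1}$, with $I\ge1$. The uncertainty set is $s$-rectangular: $\cP=\times_s\cP_s$, where each $\cP_s\subseteq\Delta(\cS)^{\cA}$ is non-empty, compact and convex. This includes the $(s,a)$-rectangular case $\cP_s=\times_a\cP_{s,a}$. The diameter is
\[
c=\max_{P,P'\in\cP}\max_{s,a}d_{\mathrm{TV}}\big(P(\cdot|s,a),P'(\cdot|s,a)\big).
\]
A policy maps each history $(s_0,a_0,\dots,s_t)$ to a distribution over actions. It is \emph{Markov} if it depends only on $(t,s_t)$, and \emph{stationary} if it depends only on $s_t$. Private randomness adds no power, since it can be removed by conditioning on the history. At each history an adversary selects an element of $\cP_{s_t}$. The robust values are
\[
V_i^\pi(s)=\inf_{\text{adversary}}\EE\Big[\sum_{t\ge0}\gamma^tr_i(s_t,a_t)\,\Big|\,s_0=s\Big],\qquad V_i^\pi(\mu)=\sum_s\mu(s)V_i^\pi(s),
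\]
with a separate infimum for each $i$. We write $V_i^{\pi,P}$ for the value under a fixed kernel $P$. Always $V_i^\pi\le\min_{P\in\cP}V_i^{\pi,P}$, and equality holds for stationary $\pi$ \citep{iyengar,wkr}.

\subsection{Robust Constrained MDPs}
Given thresholds $d_1,\dots,d_I$ that some policy meets, the problem is
\[
V^*=\sup_\pi\big\{V_0^\pi(\mu):\ V_i^\pi(\mu)\ge d_i\text{ for }i=1,\dots,I\big\}.
\]
\begin{definition}
A policy $\pi$ is \emph{$\eps$-optimal} if $V_0^\pi(\mu)\ge V^*-\eps$ and $V_i^\pi(\mu)\ge d_i-\eps$ for $i=1,\dots,I$.
\end{definition}
\citet{ma} compare with the best feasible stationary policy and use fixed kernels. By the preceding paragraph, an $\eps$-optimal policy has error at most $\eps$ in their sense as well. Target accuracies $\eps$ lie in $(0,1]$ throughout.

For statements about running time, $L$ denotes the input length. We call $\cP$ \emph{tractable} if a kernel $P_0\in\cP$ is given and linear functions can be minimized over each $\cP_s$ in polynomial time, to any requested number of bits. Polytopes and $p$-norm balls are examples.

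\subsection{The Residual Error}
Define
\[
G:=\frac{\gamma c}{(1-\gamma)(1-\gamma+\gamma c)}\le\min\{cH^2,H\}.
\]
For $\gamma\ge1/2$ the two sides agree up to an absolute constant. The sharp simulation lemma \citep{lobel}, reproved for our adversary in Lemma~\ref{lem:basic}, gives $V_i^{\pi,P_0}-G\le V_i^\pi\le V_i^{\pi,P_0}$. Hence the linear program for the nominal constrained MDP \citep{altman} returns a $G$-optimal stationary policy.

\section{Stationary Policies Cannot Efficiently Avoid the Residual Error}\label{sec:hard}
\begin{theorem}\label{thm:hard}
Fix rationals $\gamma\in(0,1)$ and $c\in(0,1]$. Consider instances with one constraint, three actions, and an $(s,a)$-rectangular set of diameter $c$ whose factors are points or segments. It is NP-hard to distinguish between the following cases.
\begin{itemize}
\item \emph{Yes:} some deterministic stationary policy has $V_0^\pi(\mu)=V_1^\pi(\mu)=H/2$.
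\item \emph{No:} every Markov policy has $\min\{V_0^\pi(\mu),V_1^\pi(\mu)\}\le H/2-\gamma G/20$.
\end{itemize}
Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm always returns a stationary policy whose violation and suboptimality are both below $\gamma G/20$. This holds even when suboptimality is measured against stationary policies only.
\end{theorem}
We give the construction here and the proof in Appendix~\ref{app:hard}.

\subsection{Construction of the Hard Instance}
Take a 3-CNF formula. Append a mirror copy on fresh variables in which every literal is negated. Write a literal as $(y,b)$, meaning that variable $y$ equals $b\in\{0,1\}$. There is one state for each clause, literal and variable, and there are two absorbing states $g_0,g_1$.

\textit{(i) \textbf{Transitions}:} The initial state is a uniformly random clause. There the agent chooses one of the clause's literals and moves to it. At a variable state the agent chooses a bit $b'$ and moves to $g_{b'}$.
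\textit{(ii) \textbf{Uncertainty}:} From literal $(y,b)$ the process stays with probability $1-c$, moves to $y$ with probability $p$, and moves to $g_b$ with probability $c-p$. The adversary chooses $p\in[0,c]$.
\textit{(iii) \textbf{Rewards}:} Both rewards equal $1/2$ at clause and literal states. At $g_{b'}$, and when choosing $b'$ at a variable state, $r_i=\mathbf 1\{i=b'\}$.
\textit{(iv) \textbf{Constraint}:} $d_1=H/2$.

\subsection{Analysis of the Gap}
If the agent's bit at $y$ agrees with the literal it chose, then $p$ is irrelevant. If they disagree, each adversary can send the process to the absorbing state where its own reward is zero. A Markov policy has forgotten the literal on reaching $y$, so it can agree everywhere only if the formula is satisfiable. A policy that remembers $b$ can always agree.

\paragraph{Implications of the Hardness Result}
The No case also holds for mixtures of Markov policies and for policies that track accumulated rewards. Thus neither enlargement of the policy class closes the gap. Exploration does not close it either. Mixing $\mu$ with the uniform distribution at weight $\theta$ changes each value by at most $\theta H$, and it makes every discounted visitation probability at least $(1-\gamma)\theta/|\cS|$.

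\section{Solving Robust Constrained RL without Residual Error}
\subsection{Algorithm Design}
The policy remembers a \emph{label}, which records the trade-off among the $I+1$ rewards that it is currently pursuing. Given a precision $\xi\in(0,1)$, let $N=\lceil\sqrt{I/\xi}\,\rceil$ and define
\[
Z=\Big\{z\in\{0,\tfrac2N,\tfrac4N,\dots,2\}^{I+1}:\ \max_iz_i=2\Big\},\qquad
\ell_z(v)=\sum_{i=0}^I(z_i-v_i)_+^2 .
\]
We normalize values to $[0,1]$. Each label $z\in Z$ is then an unreachable target, and the \emph{rectified loss} $\ell_z$ measures the shortfall from it.

For $x\in\Delta(\cA)$ and continuation values $w:\cA\times\cS\to\mathbb R^{I+1}$, let
\[
B_s(x,w)_i=\min_{P\in\cP_s}\sum_ax(a)\Big[(1-\gamma)r_i(s,a)+\gamma\sum_{s'}P(s'|a)\,w_i(a,s')\Big].
\]
A \emph{rule} $u=(x,q)$ draws an action $a\sim x$, observes the next state $s'$, and draws the next label from $q(\cdot|a,s')\in\Delta(Z)$. Its value against a table $v:\cS\times Z\to[0,1]^{I+1}$ is
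\[
F_s(u;v)=B_s(x,w),\qquad\text{where } w(a,s')=\sum_zq(z|a,s')\,v(s',z).
\]
Algorithm~\ref{alg} keeps one rule for each state and label. It uses the thresholds only in its last step.

\begin{algorithm}[ht]
\caption{Rectified Robust Value Iteration}\label{alg}
\KwIn{precision $\xi$, number of iterations $T$}
$v_0\leftarrow0$\;
\For{$k=1,\dots,T$ and each $s\in\cS$}{
\tcp{Robust Evaluation}
Obtain a set $\cU$ of rules and an estimate $\hat F:\cU\to[0,1]^{I+1}$ of $F_s(\cdot\,;v_{k-1})$\;
\tcp{Rectification}
\For{$z\in Z$}{
Choose $u_k(s,z)\in\cU$ that minimizes $\ell_z(\hat F(u))$ to within $\xi$\;
$v_k(s,z)\leftarrow\hat F(u_k(s,z))$\;}}
\tcp{Initial Label}
For variables $q_0(\cdot|s)\in\Delta(Z)$, write $\bar v=\sum_{s,z}\mu(s)q_0(z|s)v_T(s,z)$\;
Maximize $\bar v_0$ subject to $\bar v_i\ge(1-\gamma)d_i-\gamma^T-3H\xi$ for $i=1,\dots,I$\;
\Return{$\out$: draw $z_0\sim q_0(\cdot|s_0)$, follow $u_{T-t}(s_t,z_t)$ at times $t<T$, then repeat any fixed action}
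\end{algorithm}

\subsection{Handling Uncertainty}
The evaluation step depends on what is known about $\cP$.
\begin{itemize}
\item \textbf{Known sets:} Let $\cU$ contain all rules and evaluate $F_s$ directly. In the variables $x(a)$ and $y(a,s',z)=x(a)q(z|a,s')$, each coordinate of $F_s$ is a minimum of linear functions. Since $\ell_z$ is convex and non-increasing, rectification is a convex program.
\item \textbf{$p$-norm and Kullback--Leibler (KL) balls with unknown center:} Do the same with balls centered at the empirical kernel.
\item \textbf{Total variation and $\chi^2$ balls with unknown center:} Build a short list $\cU$ that is adequate for every possible center, and evaluate it on fresh samples. This avoids learning whole transition distributions.
\end{itemize}

\subsection{Global Convergence Guarantees}
\begin{assumption}[Evaluation Accuracy]\label{ass}
In every evaluation step, with $F=F_s(\cdot\,;v_{k-1})$:
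\begin{enumerate}
\item[(i)] $\|\hat F(u)-F(u)\|_\infty\le\xi$ for all $u\in\cU$;
\item[(ii)] for every rule $u$, some convex combination of $\{F(u'):u'\in\cU\}$ is at least $F(u)-\xi$.
\end{enumerate}
\end{assumption}
Condition (ii) is automatic when $\cU$ contains all rules. The assumption concerns only the evaluation subroutine, and we verify it in each of the three cases above. Our main result follows. Its proof is in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, for an uncertainty set of any diameter,
\[
V^*-V_0^{\out}(\mu)\le H\gamma^T+4H^2\xi,\qquad
\max_{1\le i\le I}\{d_i-V_i^{\out}(\mu)\}\le H\gamma^T+4H^2\xi .
\]
In particular, $\xi=\eps/(8H^2)$ and $T=\lceil H\log(2H/\eps)\rceil$ give an $\eps$-optimal policy. Its memory consists of a clock and one of
\[
|Z|\le(I+1)\big(2+H\sqrt{8I/\eps}\big)^I
\]
labels. If $\cP$ is tractable, the algorithm can be implemented to satisfy Assumption~\ref{ass} in time polynomial in $L$, $T$ and $|Z|$. For fixed $I$ this is polynomial in $L$, $H$ and $1/\eps$.
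\end{theorem}

\begin{remark}\label{rem:slater}
Suppose some policy meets all constraints with slack $\omega\ge\eps$. Then using the thresholds $(1-\gamma)d_i+H\xi$ in the last step gives zero violation and suboptimality at most $\eps(1+H/\omega)$.
\end{remark}

When $I$ is large, it is cheaper to remember the first few transitions than to remember a label.
\begin{theorem}\label{thm:many}
Let $\cP$ be tractable and $I$ arbitrary. For every integer $k\ge0$, an $(\eps+\gamma^kG)$-optimal policy can be computed in time polynomial in $L$, $(|\cS||\cA|)^{k+1}$ and $\log(H/\eps)$.
\end{theorem}
For fixed $\gamma$, a constant $k$ therefore beats the barrier $\gamma G/20$ of Theorem~\ref{thm:hard} in polynomial time, for any number of constraints.

\subsection{Discussion}
\paragraph{Sample Complexity}
Let $\cP_{s,a}=\{p\in\Delta(\cS):D(p,P_0(\cdot|s,a))\le\rho\}$ with $\rho>0$. The rewards and $\mu$ are known. The kernel $P_0$ is unknown, but a generative model returns independent samples from any $P_0(\cdot|s,a)$. The notation $\widetilde O$ hides logarithmic factors.
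\begin{theorem}\label{thm:samples}
RRVI returns an $\eps$-optimal policy with probability at least $1-\beta$ from the following total numbers of samples.
\begin{enumerate}
\item[(a)] For any $p$-norm: $O\big(|\cS||\cA|\,(|\cS|+\log(|\cS||\cA|/\beta))\,H^4\eps^{-2}\big)$.
\item[(b)] For KL divergence: $\widetilde O\big(|\cS||\cA|H^4\eps^{-2}/(p_\wedge\min\{1,\rho\}^2)\big)$, where $p_\wedge$ is a lower bound on the positive entries of $P_0$.
\item[(c)] For total variation ($\kappa=1$) and $\chi^2$ divergence ($\kappa=1+\rho$): $\widetilde O\big(\kappa I|\cS||\cA|H^5\eps^{-2}\big)$.
\end{enumerate}
In each case the running time is polynomial for fixed $I$.
\end{theorem}
The proof is in Appendix~\ref{app:samples}.

\paragraph{Optimality}
For fixed $\gamma$, Theorems~\ref{thm:main} and~\ref{thm:many} together find an $\eps$-optimal policy in time
\[
(L/\eps)^{O(\min\{I,\ \log(2/\eps)\})}.
\]
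The next theorem shows that neither term in the exponent can be improved, and that the number of labels has the right order in $\eps$. We say that a policy \emph{uses $M$ labels} if its action distribution depends only on the time, the state, and a memory variable with $M$ values. The memory may be updated in any way.
\begin{theorem}\label{thm:lower}
Fix rationals $\gamma\in(0,1)$ and $c\in(0,1]$, and consider $(s,a)$-rectangular polytopes of diameter at most $c$.
\begin{enumerate}
\item[(a)] For each fixed $I$ and all small $\eps$, there is an instance on which every $\eps$-optimal policy uses $\Omega((\gamma cH/\eps)^{I/2})$ labels.
\item[(b)] Under ETH, the first action distribution of an $\eps$-optimal policy cannot be computed in time $h(I)(L/\eps)^{o(I)}$ for any function $h$, or in time $(L/\eps)^{o(\log(1/\eps))}$. This holds even if the policy need only compete with stationary policies.
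\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:lower}.

\paragraph{Comparison with \citet{ma}}
Theorem~\ref{thm:main} removes the $O(c)$ term and the exploration assumption, and it competes with a larger policy class. Theorem~\ref{thm:samples}(a) lowers the sample complexity from $\eps^{-4}$ to $\eps^{-2}$, using a generative model in place of their temporal-difference subroutine. In exchange, our policy has memory, which Theorem~\ref{thm:hard} shows to be unavoidable. Our iterations also cost more: with one constraint, each solves $O(|\cS|H/\sqrt\eps)$ convex programs.

\paragraph{Comparison with \citet{gg}}
For $I=1$, Theorem~\ref{thm:samples}(c) has the same order as their episodic bound, and our adversary is the discounted version of theirs. Our benchmark is $V^*$ itself. We do not need any policy to meet the constraint on every trajectory.

\section{Conclusion}
The $O(c)$ error in robust constrained RL is a computational cost of using stationary policies. For a fixed number of constraints, $\Theta(\eps^{-I/2})$ labels are necessary and sufficient for error $\eps$. Such a policy can be learned in polynomial time from $\widetilde O(\eps^{-2})$ samples. Our results are theoretical and concern tabular problems. We do not claim that the powers of $H$ are optimal. We also leave open how to compete with the best history-dependent policy when the adversary must commit to one kernel.

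\appendix
\section{Proof of Theorem~\ref{thm:hard}}\label{app:hard}
Using a memoryless policy to encode a truth assignment is a classical device \citep{littman}. We combine it with the following consequence of \citet{hastad}: it is NP-hard to distinguish satisfiable 3-CNF formulas from those in which every assignment falsifies at least $1/10$ of the clauses. Appending the mirror copy preserves both cases.

\begin{proof}
\textbf{Satisfiable formulas.} Fix a satisfying assignment and use its complement on the mirror copy. Choose a true literal in each original clause, and its mirror image in the mirror clause. At each variable, play the assigned bit. From a chosen literal $(y,b)$, both exits yield the rewards of $g_b$ forever. The bit $b$ is uniform, and the exit time is independent of $b$ and of the adversary. Hence both values equal $H/2$.

\textbf{Formulas far from satisfiable.} Let $X$ be the first time the process is at a variable or absorbing state. Under every policy and kernel, $\Pr(X=t)=c(1-c)^{t-2}$ for $t\ge2$, independently of the chosen literal. Therefore $H\,\EE\gamma^X=\gamma G$. For a Markov policy $\pi=(\pi_t)$, define a distribution on $\{0,1\}$ for each variable $y$ by
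\[
\nu_y(b)=\EE[\gamma^X\pi_X(b|y)]\,/\,\EE\gamma^X .
\]
Let $P^i$ be the kernel with $p=c$ at literals $(y,i)$ and $p=0$ at literals $(y,1-i)$. Condition on the chosen literal $(y,b)$. The expected return for $r_b$ under $P^b$ is $H/2+\gamma G(\nu_y(b)-1/2)$. The expected return for $r_{1-b}$ under $P^{1-b}$ is $H/2-\gamma G/2$. Adding these and averaging over the chosen literal gives
\[
V_0^{\pi,P^0}(\mu)+V_1^{\pi,P^1}(\mu)=H-\gamma G\;\EE[1-\nu_y(b)].
\]
Draw an assignment from the product of the $\nu_y$. For any literal $(y,b)$ in a clause, the clause is false with probability at most $1-\nu_y(b)$. The expected fraction of false clauses is at least $1/10$, so
\begin{equation}\label{eq:no}
V_0^\pi(\mu)+V_1^\pi(\mu)\le V_0^{\pi,P^0}(\mu)+V_1^{\pi,P^1}(\mu)\le H-\gamma G/10 .
\end{equation}
This is the No case.

\textbf{Consequences.} On a Yes instance, a stationary policy with both errors below $\gamma G/20$ violates the second inequality of \eqref{eq:no}. This can be checked by solving two linear systems, so an algorithm that finds such policies distinguishes the two cases.

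The middle expression in \eqref{eq:no} is linear under mixing of policies, so the bound also holds for mixtures. Every reward before time $X$ equals $1/2$, so accumulated rewards reveal only the time. This proves the two extensions stated in Section~\ref{sec:hard}.
\end{proof}

\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:many}}\label{app:main}
Write $U^\pi=(1-\gamma)(V_0^\pi,\dots,V_I^\pi)$, which takes values in $[0,1]^{I+1}$. We use three facts repeatedly: $B_s(x,w)$ is monotone in $w$; $B_s(x,w+\alpha)=B_s(x,w)+\gamma\alpha$ for scalars $\alpha$; and $1+\gamma H=H$.

\subsection{Supporting Lemmas}
\begin{lemma}\label{lem:basic}
Let $\pi$ be any policy, and let $\pi^{s,a}$ be its continuation after the initial pair $(s,a)$.
\begin{enumerate}
\item[(a)] $U^\pi(s)=B_s(\pi(\cdot|s),w)$, where $w(a,s')=U^{\pi^{s,a}}(s')$.
\item[(b)] $V_i^{\pi,P_0}(s)-G\le V_i^\pi(s)\le V_i^{\pi,P_0}(s)$ for every $P_0\in\cP$.
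\end{enumerate}
\end{lemma}
\begin{proof}
(a) An adversary consists of a first choice $P\in\cP_s$ and a separate adversary after each $(a,s')$. The continuation returns enter with non-negative weights, so each can be minimized separately.

(b) The adversary may always play $P_0$, which gives the upper bound. For the lower bound, couple the process under any adversary with the process under $P_0$. While the histories agree, use the same action and a maximal coupling of the next states. They agree through time $t$ with probability at least $(1-c)^t$. The expected returns therefore differ by at most $\sum_t\gamma^t(1-(1-c)^t)=G$.
\end{proof}

The next lemma shows that labels spaced about $\sqrt\xi$ apart lose only $\xi$ in value.
\begin{lemma}[Rectified covering]\label{lem:cover}
Let $K\subseteq[0,1]^{I+1}$. For each $z\in Z$, let $v^z$ satisfy $\ell_z(v^z)\le\inf_{v\in K}\ell_z(v)+\xi$. Then for every $v\in K$ there is $q\in\Delta(Z)$ with $\sum_zq(z)v^z\ge v-\xi$.
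\end{lemma}
\begin{proof}
Fix $v\in K$ and a probability vector $\lambda\in\mathbb R^{I+1}$. Let $t=\min_{i:\lambda_i>0}(2-v_i)/\lambda_i$, so that $t\ge1$. The point $z^*=v+t\lambda$ lies in $[0,2]^{I+1}$ and has a coordinate equal to $2$. Rounding its other $I$ coordinates gives $z\in Z$ with $\|z-z^*\|_2^2\le I/N^2\le\xi$.

Let $\tilde v=\min\{v^z,z\}$ coordinatewise, and let $e=v-\tilde v$. Then
\[
\|z-v+e\|_2^2=\ell_z(v^z)\le\ell_z(v)+\xi\le\|z-v\|_2^2+\xi .
\]
Expand the left side and substitute $z-v=t\lambda+(z-z^*)$. This gives
\[
2t\langle\lambda,e\rangle\le\xi-2\langle z-z^*,e\rangle-\|e\|_2^2\le\xi+\|z-z^*\|_2^2\le2\xi .
\]
Since $t\ge1$ and $v^z\ge\tilde v$, we get $\langle\lambda,v^z-v\rangle\ge-\xi$. Thus $\min_\lambda\max_z\langle\lambda,v^z-v\rangle\ge-\xi$, and the minimax theorem for matrix games supplies $q$.
\end{proof}

The next two lemmas show that the stored values are nearly achieved, and that no policy does much better.
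\begin{lemma}\label{lem:sound}
Let $U_k(s,z)$ be the normalized robust value of starting at $s$ with label $z$, following $u_k,\dots,u_1$, and then repeating the fixed action. Allow the adversary to see each label once it is drawn. Under Assumption~\ref{ass}, $U_k\ge v_k-H\xi$.
\end{lemma}
\begin{proof}
We have $U_0\ge0=v_0$. For $k\ge1$, the adversary chooses $P$ before the next label $z'$ is drawn. Given $(a,s',z')$, the remaining normalized return is at least $U_{k-1}(s',z')$ in expectation. With $u=u_k(s,z)$, induction and Assumption~\ref{ass}(i) give
\[
U_k(s,z)\ge F_s(u;U_{k-1})\ge F_s(u;v_{k-1})-\gamma H\xi\ge v_k(s,z)-\xi-\gamma H\xi=v_k(s,z)-H\xi.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:complete}
Let $b_k=\gamma^k+3H\xi$. Under Assumption~\ref{ass}, for every policy $\pi$ and state $s$ there is $q\in\Delta(Z)$ with $\sum_zq(z)v_k(s,z)\ge U^\pi(s)-b_k$.
\end{lemma}
\begin{proof}
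The case $k=0$ holds because $b_0\ge1$. For $k\ge1$, apply the induction hypothesis to $\pi^{s,a}$ at $s'$ to obtain $q(\cdot|a,s')$. By Lemma~\ref{lem:basic}(a), the rule $u=(\pi(\cdot|s),q)$ satisfies
\[
F_s(u;v_{k-1})\ge U^\pi(s)-\gamma b_{k-1}.
\]
By both parts of Assumption~\ref{ass}, some convex combination of points of $K=\hat F(\cU)$ is at least $F_s(u;v_{k-1})-2\xi$. Apply Lemma~\ref{lem:cover} to each of these points, with $v^z=v_k(s,z)$. We obtain a convex combination of the vectors $v_k(s,z)$ that is at least $U^\pi(s)-\gamma b_{k-1}-3\xi=U^\pi(s)-b_k$.
\end{proof}

\subsection{The Proof of the Main Theorem}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Error.} Let $\pi$ be feasible. Lemma~\ref{lem:complete}, applied at each initial state, gives $q_0$ with $\bar v\ge U^\pi(\mu)-b_T$. This $q_0$ is feasible for the final linear program. Taking the supremum over $\pi$, the optimal solution of that program satisfies
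\[
\bar v_0\ge(1-\gamma)V^*-b_T,\qquad \bar v_i\ge(1-\gamma)d_i-b_T\quad(i\ge1).
\]
Hiding the labels only weakens the adversary, so Lemma~\ref{lem:sound} gives $U^{\out}(\mu)\ge\bar v-H\xi$. After multiplying by $H$, every error is at most $H(b_T+H\xi)=H\gamma^T+4H^2\xi$. The stated $T$ and $\xi$ make each term at most $\eps/2$. The bound on the labels follows from $|Z|\le(I+1)(N+1)^I$.

\textbf{Running time.} Let $\cU$ contain all rules, parametrized by the polytope
\[
\Big\{(x,y):\ x\in\Delta(\cA),\ y\ge0,\ \sum_zy(a,s',z)=x(a)\text{ for all }a,s'\Big\}.
\]
On this polytope $\ell_z\circ F_s$ is convex, with a polynomially bounded Lipschitz constant. Evaluating it takes $I+1$ linear minimizations over $\cP_s$. The ellipsoid method therefore finds a $\xi/2$-minimizer in polynomial time \citep{gls}.

Let $\hat F$ be $F_s$ computed to accuracy $\xi/(16(I+1))$ and kept in $[0,1]^{I+1}$. Each term of $\ell_z$ is $4$-Lipschitz on $[0,1]$, so $|\ell_z\circ\hat F-\ell_z\circ F_s|\le\xi/4$. The point found is thus a $\xi$-minimizer of $\ell_z\circ\hat F$. Assumption~\ref{ass} holds, and each table entry needs only $O(\log((I+1)/\xi))$ bits. There are $T|\cS||Z|$ such programs and one linear program.
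\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:slater}]
Apply Lemma~\ref{lem:complete} to a feasible $\pi$ and to the policy with slack $\omega$. Mix the two resulting distributions $q_0$ with weights $1-\eps/\omega$ and $\eps/\omega$. Since $b_T+H\xi\le(1-\gamma)\eps$, the mixture has
\[
\bar v_i\ge(1-\gamma)(d_i+\eps)-b_T\ge(1-\gamma)d_i+H\xi\quad(i\ge1),\qquad \bar v_0\ge U_0^\pi(\mu)-\eps/\omega-b_T.
\]
Lemma~\ref{lem:sound} now gives the claim as before.
\end{proof}

\subsection{Many Constraints}
\begin{proof}[Proof of Theorem~\ref{thm:many}]
Let $V_i^{\pi,k}$ be the value when the adversary controls the first $k$ transitions and must use $P_0$ afterwards. Apply Lemma~\ref{lem:basic}(b) at time $k$, followed by $k$ steps of the recursion in part (a). This gives
\begin{equation}\label{eq:sandwich}
V_i^\pi\le V_i^{\pi,k}\le V_i^\pi+\gamma^kG .
\end{equation}
We optimize $V^{\pi,k}$ in sequence form \citep{stengel}. For a history $h$ with last state $s(h)$, put $x(h)=1$ if $h$ has no transitions, and $x(h)=x(h',a')$ if $h=(h',a',s(h))$. A history with fewer than $k$ transitions has variables $x(h,a)\ge0$ with $\sum_ax(h,a)=x(h)$. A history with exactly $k$ transitions has variables $m_h(s,a)\ge0$ with
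\[
\sum_am_h(s,a)=x(h)\mathbf 1\{s=s(h)\}+\gamma\sum_{s',a'}P_0(s|s',a')\,m_h(s',a')\qquad\text{for all }s.
\]
At depth $k$ let $W_i(h)=\langle m_h,r_i\rangle$. At smaller depths let
\[
W_i(h)=\min_{P\in\cP_{s(h)}}\sum_a\Big[x(h,a)\,r_i(s(h),a)+\gamma\sum_{s'}P(s'|a)\,W_i(h,a,s')\Big].
\]
By induction, each $W_i(h)$ is concave in $(x,m)$.

The solutions $m_h$ are exactly $x(h)$ times the discounted occupancy measures from $s(h)$ under $P_0$, and each is attained by a stationary policy \citep{altman}. So every policy yields a point $(x,m)$, in which $x(h)$ is the product of its action probabilities along $h$. Conversely, every point yields a policy, with $\pi(a|h)=x(h,a)/x(h)$ before time $k$ whenever $x(h)>0$. In both directions, induction shows that $W_i(h)$ is $x(h)$ times the continuation value at $h$. Hence $W_i:=\sum_s\mu(s)W_i(s)$ equals $V_i^{\pi,k}(\mu)$.

For a trial value $d_0$, maximize the concave function $\min_{0\le i\le I}(W_i-d_i)$ to within $\eps/2$ by the ellipsoid method. Accept $d_0$ if the result is at least $-\eps/2$. By \eqref{eq:sandwich}, every $d_0\le V^*$ is accepted. Bisection on $[0,H]$ therefore finds an accepted $d_0\ge V^*-\eps/2$. By \eqref{eq:sandwich} again, the corresponding policy is $(\eps+\gamma^kG)$-optimal. Each program has $(|\cS||\cA|)^{O(k+1)}$ variables.
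\end{proof}

\section{Proof of Theorem~\ref{thm:samples}}\label{app:samples}
It suffices to verify Assumption~\ref{ass} with $\xi=\eps/(8H^2)$. Fix $(s,a)$, write $p_0=P_0(\cdot|s,a)$, and let $\hat p$ be the empirical distribution of $n$ samples. For $w\in[0,1]^{\cS}$, let $\sigma(w)=\sigma_{s,a}(w)=\min_{p\in\cP_{s,a}}\langle p,w\rangle$. Define $\hat\sigma$ in the same way with center $\hat p$. We apply both maps coordinatewise to vector-valued $w$. By $(s,a)$-rectangularity,
\begin{equation}\label{eq:sa}
B_s(x,w)=\sum_ax(a)\big[(1-\gamma)r(s,a)+\gamma\,\sigma_{s,a}(w(a,\cdot))\big].
\end{equation}

\subsection{The $p$-Norm and KL Uncertainty Sets}
We show that $|\hat\sigma(w)-\sigma(w)|\le\xi/2$ for all $w$ and all $(s,a)$ simultaneously. One batch of samples then serves every iteration, and we run the implementation of Appendix~\ref{app:main} on the empirical sets.

For (a), let $\delta=d_{\mathrm{TV}}(\hat p,p_0)$. Write a point of $\cP_{s,a}$ as $p_0+e_+-e_-$, where $e_\pm\ge0$ have disjoint supports and equal mass. Put $e'_-=\min\{e_-,\hat p\}$, and scale $e_+$ down to a vector $e'_+$ with the same mass as $e'_-$. Since $e_-\le p_0$, each part loses mass at most $\delta$. No coordinate of the perturbation has grown in absolute value. Thus $\hat p+e'_+-e'_-$ lies in the empirical ball, within total variation $2\delta$ of the original point. The argument is symmetric in $p_0$ and $\hat p$, so $|\hat\sigma-\sigma|\le2\delta$. By Hoeffding's inequality and a union bound over subsets of $\cS$, a sample size $n=O((|\cS|+\log(|\cS||\cA|/\beta))\xi^{-2})$ gives $\delta\le\xi/4$ for all pairs.

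For (b), the dual formula of \citet{iyengar} is $\sigma(w)=\sup_{\tau>0}\{-\tau\log\EE_{p_0}e^{-w/\tau}-\tau\rho\}$. The expression is negative for $\tau>1/\rho$ and has a non-negative limit as $\tau\to0$, so we may restrict to $\tau\le1/\rho$. It therefore suffices that $e^{-\rho\xi/2}p_0\le\hat p\le e^{\rho\xi/2}p_0$. The multiplicative Chernoff bound gives this with $n=\widetilde O(\xi^{-2}/(p_\wedge\min\{1,\rho\}^2))$.

\subsection{The Total Variation and $\chi^2$ Uncertainty Sets}
These are the $f$-divergence balls for $f(t)=|t-1|/2$ and $f(t)=(t-1)^2$. Let $f^*(y)=\sup_{t\ge0}\{ty-f(t)\}$ and $f_\infty=\lim_{t\to\infty}f(t)/t$. For $\theta=(\eta,\tau)\in\mathbb R\times(0,\infty)$, define
\[
\phi_\theta(x)=\eta-\tau\rho-\tau f^*\big((\eta-x)/\tau\big).
\]
Call $\theta$ \emph{admissible} for $x$ if $\eta-x\le\tau f_\infty$. The function $\phi_\theta$ is finite and concave on the set of such $x$. Since $\rho>0$, Lagrangian duality (see \citealp{bental}) gives
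\begin{equation}\label{eq:dual}
\sigma(w)=\sup\big\{\EE_{s'\sim p_0}\phi_\theta(w(s')):\ \theta\text{ is admissible for }w(s')\text{ for all }s'\in\cS\big\}.
\end{equation}
Here $\eta$ and $\tau$ are the multipliers of the mass and divergence constraints. Admissibility at a state with $p_0(s')=0$ accounts for moving mass there at divergence cost $f_\infty$ per unit.

\begin{lemma}[A short list of continuations]\label{lem:list}
Let $C_{s'}\subseteq[0,1]^{I+1}$ be non-empty polytopes, and let $C=\times_{s'}C_{s'}$. Without knowing $p_0$, one can construct $\cW\subseteq C$ with $|\cW|\le(2I/\xi)^{O(I)}$ and the following property. For every $w\in C$, some convex combination of $\{\sigma(w'):w'\in\cW\}$ is at least $\sigma(w)-\xi$.
\end{lemma}
\begin{proof}
Let $\zeta=\xi/5$. Let $\Theta$ consist of the pairs $(\eta,\tau)$ with $\eta\in\zeta\mathbb Z\cap[0,1]$ and $\tau\rho/\zeta\in\{1,\dots,\lceil2/\zeta\rceil\}$.

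We first show that restricting \eqref{eq:dual} to $\Theta$ loses at most $3\zeta$. Start from an admissible pair that is $\zeta$-optimal. Since $f\ge0$ and $f(1)=0$, we have $f^*(y)\ge y$ and $f^*(0)=0$. Hence $\phi_\theta(x)\le x-\tau\rho$, with equality at $\eta=x$. As $\sigma\ge0$, this forces $\tau\rho\le1+\zeta\le2$. Concavity in $\eta$ also shows that projecting $\eta$ onto $[0,1]$ does not decrease $\phi_\theta(x)$ for any $x\in[0,1]$. Finally, the term
\[
\tau f^*((\eta-x)/\tau)=\sup_{t\ge0}\{t(\eta-x)-\tau f(t)\}
\]
is non-decreasing in $\eta$ and non-increasing in $\tau$. Rounding $\eta$ down and $\tau$ up to the grid therefore costs at most $2\zeta$. Both the projection and the rounding preserve admissibility.

Let $\Lambda$ be a grid of $(2I/\xi)^{O(I)}$ probability vectors that is a $\zeta$-net of the simplex in the $1$-norm. For $\lambda\in\Lambda$ and $\vec\theta=(\theta_0,\dots,\theta_I)\in\Theta^{I+1}$, define $w^{\lambda,\vec\theta}$ one state at a time. Its value at $s'$ maximizes $\sum_i\lambda_i\phi_{\theta_i}(x_i)$, to within $\zeta$, over those $x\in C_{s'}$ for which each $\theta_i$ is admissible for $x_i$. Discard $(\lambda,\vec\theta)$ if this set is empty for some $s'$. Let $\cW$ collect the remaining $w^{\lambda,\vec\theta}$. These convex programs do not involve $p_0$.

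Now fix $w\in C$. For each $i$, choose an admissible $\theta_i\in\Theta$ that is $3\zeta$-optimal in \eqref{eq:dual} for $w_i$. For any $\lambda\in\Lambda$ the pair $(\lambda,\vec\theta)$ is not discarded, and $w'=w^{\lambda,\vec\theta}$ satisfies
\[
\langle\lambda,\sigma(w')\rangle\ge\EE_{p_0}\sum_i\lambda_i\phi_{\theta_i}(w'_i)\ge\EE_{p_0}\sum_i\lambda_i\phi_{\theta_i}(w_i)-\zeta\ge\langle\lambda,\sigma(w)\rangle-4\zeta .
\]
The coordinates of $\sigma(w')-\sigma(w)$ lie in $[-1,1]$, so passing from $\Lambda$ to an arbitrary probability vector costs one more $\zeta$. The minimax theorem completes the proof.
\end{proof}

\begin{lemma}\label{lem:scalar}
For a fixed $w\in[0,1]^{\cS}$, with probability at least $1-\beta'$ we have $|\hat\sigma(w)-\sigma(w)|=O(\sqrt\kappa\,e_n)$, where $e_n=\sqrt{\log(2n/\beta')/n}$.
\end{lemma}
\begin{proof}
For total variation, $\phi_\theta(x)=\min\{x,\eta+\tau/2\}-\tau\rho$ on admissible $x$. This function is non-decreasing and $1$-Lipschitz. Its empirical and true means therefore differ by at most the Kolmogorov distance between the two laws of $w(s')$. The Dvoretzky--Kiefer--Wolfowitz inequality bounds this distance by $e_n$.

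For $\chi^2$, we have $f^*(y)=(1+y/2)_+^2-1$. Put $b=\eta+2\tau$ in \eqref{eq:dual} and optimize over $\tau$. This gives
\[
\sigma(w)=\sup_b\big\{b-\sqrt{1+\rho}\,\psi(b)\big\},\qquad\psi(b)=\big(\EE_{p_0}(b-w)_+^2\big)^{1/2}.
\]
It remains to show that the empirical version satisfies $|\hat\psi-\psi|=O(e_n)$ uniformly in $b$. Both functions vanish for $b\le0$.

For $b\in[0,2]$, the variable $(b-w)_+^2$ is at most $4$ and has variance at most $4\psi^2$. Bernstein's inequality gives $|\hat\psi^2-\psi^2|=O(\psi e_n+e_n^2)$ simultaneously on a grid of spacing $n^{-1/2}$. This implies $|\hat\psi-\psi|=O(e_n)$ on the grid. Both functions are $1$-Lipschitz, so the bound extends to $[0,2]$.

For $b\ge2$, Hoeffding's inequality for $w$ and $w^2$ gives $|\hat\psi^2-\psi^2|=O(be_n)$. Since $\psi\ge b/2$, the bound follows here too.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:samples}(c)]
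In iteration $k$, apply Lemma~\ref{lem:list} with $C_{s'}=\operatorname{conv}\{v_{k-1}(s',z):z\in Z\}$. For each $a\in\cA$ and $w\in\cW$, put into $\cU$ a rule that plays $a$ and has continuation value $w$. By \eqref{eq:sa}, Assumption~\ref{ass}(ii) holds.

Now draw $n$ fresh samples for each $(s,a)$, and define $\hat F$ by using $\hat\sigma$ in \eqref{eq:sa}. Given the earlier samples, $\cW$ is fixed. Apply Lemma~\ref{lem:scalar} with $\beta'=\beta/(T|\cS||\cA|(I+1)|\cW|)$, so that $\log(1/\beta')=\widetilde O(I)$. By a union bound, $n=\widetilde O(\kappa I\xi^{-2})$ ensures Assumption~\ref{ass}(i) in all iterations with probability at least $1-\beta$. The total number of samples is $T|\cS||\cA|n=\widetilde O(\kappa I|\cS||\cA|H^5\eps^{-2})$. Rectification is a search through $\cU$, which has polynomial size for fixed $I$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
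\subsection{The Number of Labels}
\begin{proof}[Proof of part (a)]
For an integer $m\ge2$, let $J=\{0,1/m,\dots,(m-1)/m\}^I$ and $g(j)=(1-\|j\|_2^2/I,\,j)\in[0,1]^{I+1}$. The weight vector $\lambda(j)=(1,2j/I)$ has entries in $[0,2]$, and
\begin{equation}\label{eq:parab}
\langle\lambda(j),g(j)-g(j')\rangle=\|j-j'\|_2^2/I\ge1/(Im^2)\qquad(j'\ne j).
\end{equation}
The process starts at a uniformly random state $s_j$, $j\in J$, where the reward is zero. With a probability $p\in[0,c]$ chosen by the adversary, it moves to a hub. Otherwise it moves to an absorbing state with reward $g(j)$. At the hub, action $j'\in J$ earns $g(j')$ at that step and forever after. A policy that remembers $j$ and plays it has value vector $\bar V=\gamma H\,\EE_jg(j)$. Set $d_i=\bar V_i$ for $i\ge1$. Every $\eps$-optimal policy then has $V_i^\pi(\mu)\ge\bar V_i-\eps$ for $i=0,\dots,I$.

Suppose such a policy uses at most $m^I/2$ labels. At the hub, each label gives probability above $1/2$ to at most one action. So for at least half of the $j\in J$, action $j$ has probability at most $1/2$ under every label. Let $w(j)$ be the expected reward vector at the hub after starting from $s_j$. For these $j$, \eqref{eq:parab} gives $\langle\lambda(j),g(j)-w(j)\rangle\ge1/(2Im^2)$. Hence $\sum_i(g_i(j)-w_i(j))_+\ge1/(4Im^2)$.

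Let the adversary for $r_i$ choose $p=c$ at $s_j$ if $w_i(j)<g_i(j)$, and $p=0$ otherwise. Then
\[
(I+1)\eps\ge\sum_{i=0}^I\big(\bar V_i-V_i^\pi(\mu)\big)\ge\gamma cH\;\EE_j\sum_i\big(g_i(j)-w_i(j)\big)_+\ge\frac{\gamma cH}{8Im^2}.
\]
Take the largest $m$ with $m^2<\gamma cH/(8I(I+1)\eps)$. The last display then fails, so more than $m^I/2$ labels are needed.
\end{proof}

\subsection{The Running Time}
In 1-in-3 SAT, exactly one of the three literals in each clause must be true. Under ETH there is $a_0>0$ such that instances with at most $n$ variables and $n$ clauses cannot be decided in time $O(2^{a_0n})$. This follows from the sparsification lemma \citep{ipz} and the linear-size reduction from 3-SAT \citep{schaefer}. The block encoding below follows \citet{pw}. Implied constants depend only on $\gamma$ and $c$.

\begin{proof}[Proof of part (b)]
\textbf{Encoding.} Split the variables into $k$ blocks and the clauses into $k$ blocks, each of size at most $b=\lceil n/k\rceil$. Suppose variable block $t$ receives the assignment $a\in\{0,1\}^b$. Let $n_j(t,a)$ be the base-$4$ number whose digits count the literals this makes true in the clauses of block $j$. Let $\tau_j$ have the digit $1$ for each clause of block $j$. For $j\le k$, put
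\[
y_j(t,a)=4^{-b}\big(n_j(t,a)-\tau_j/k\big)\in[-1,1],\qquad y_{k+j}=-y_j.
\]
For a full assignment $(a_1,\dots,a_k)$, let $Y_i=\sum_ty_i(t,a_t)$. No carries occur in $\sum_tn_j(t,a_t)$. Hence a solution has $Y_i=0$ for all $i$, and any other assignment has $|Y_j|\ge4^{-b}$ for some $j\le k$.

\textbf{Construction.} Let $I=2k$, $\bar p=1-3c/4$ and $\theta=c/8$. Then $p_i(t,a):=\bar p\,e^{\theta y_i(t,a)}$ lies in $[1-c,1-c/2]$. The states are $s_1,\dots,s_k$ and the absorbing states $s_{k+1},e_1,\dots,e_I$. The process starts at $s_1$, and the actions are $a\in\{0,1\}^b$. The set $\cP_{s_t,a}$ is the convex hull of $I$ vertices. Vertex $i$ moves to $s_{t+1}$ with probability $p_i(t,a)$, and to $e_i$ otherwise. The diameter is at most $c$. Let $r_0\equiv1$. For $i\ge1$, let $r_i$ equal $0$ at $s_{k+1}$, $1$ at each $e_j$ with $j\ne i$, and $1/2$ elsewhere. Put
\[
d=\frac H2\big(1-(\gamma\bar p)^k\big),\qquad\delta=\frac{H(\gamma\bar p)^k\theta^2}{4k\,16^{b}} .
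\]
We use the centered values $R_i=2V_i/H-1$. They equal $-1$ at $s_{k+1}$, $0$ at $e_i$, and $1$ at the other exits.

\textbf{If a solution exists.} Play it as a deterministic stationary policy. Suppose $R_i(s_{t+1})\in[-1,0]$. Replacing vertex $i$ by a vertex $j\ne i$ changes the expected next centered value by
\[
(p_j-p_i)R_i(s_{t+1})+(1-p_j)\ge-c/2+c/2=0 .
\]
So vertex $i$ is a worst case for $r_i$, and $R_i(s_t)=\gamma p_iR_i(s_{t+1})\in[-1,0]$. Backward induction gives $R_i(s_1)=-(\gamma\bar p)^ke^{\theta Y_i}=-(\gamma\bar p)^k$. That is, $V_i=d$ for all $i\ge1$.

\textbf{If no solution exists.} Fix any policy. Before an exit, the history is determined by the past actions. The policy therefore defines a distribution $\nu$ on $(a_1,\dots,a_k)$ that does not depend on the kernel. Under the kernel that always uses vertex $i$, the centered value for $r_i$ is $-(\gamma\bar p)^k\,\EE_\nu e^{\theta Y_i}$. Every assignment satisfies
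\[
\frac1I\sum_{i=1}^Ie^{\theta Y_i}=\frac1k\sum_{j=1}^k\cosh(\theta Y_j)\ge1+\frac{\theta^216^{-b}}{2k}.
\]
Hence $V_i\le d-\delta$ for some $i\ge1$.

\textbf{A rational, feasible instance.} Round each $p_i(t,a)$ to a rational in $[1-c,1-c/2]$, with error at most $\delta/(4H^2)$. By the recursion in Lemma~\ref{lem:basic}(a), every robust value changes by at most $\delta/4$. Set $d_i=d-\delta/4$ and $\eps=\delta/8$. Add an action \emph{quit} at $s_1$, which earns $r_0=0$ and $r_i=d_i/H\in[0,1]$ at that step and forever after. Quitting is always feasible.

Let $\alpha$ be the probability that an $\eps$-optimal policy does not quit. If a solution exists, a feasible stationary policy has objective value $H$, so $\alpha\ge1-\eps/H\ge7/8$. If none exists, some constraint is violated by at least $\alpha\delta/2$, so $\alpha\le1/4$. The first action distribution therefore decides the formula.

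\textbf{Parameters.} The instance has $L/\eps=2^{O(k+n/k)}$ and can be built in time $2^{O(k+n/k)}$. A running time of $h(I)(L/\eps)^{o(I)}$ would decide the formula in time $O(2^{a_0n})$ once $k$ is a large enough constant. With $k=\lceil\sqrt n\rceil$, a running time of $(L/\eps)^{o(\log(1/\eps))}$ would decide it in time $2^{o(n)}$. Both contradict ETH.
\end{proof}

\end{document}
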